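\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\CI}{\textit{$1$-CI}}
\newcommand{\CR}{\textit{$1$-CR}}
\newcommand{\CIs}{\textit{$1$-CI}$_3$}
\newcommand{\CRs}{\textit{$1$-CR}$_3$}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Characterizing the Plurality Rule via\\ Clone Invariance and Two Small Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goto (2026) characterizes the Plurality rule by \textit{Anonymity}, \textit{Neutrality}, \textit{Consistency}, and invariance to an entrant whom all voters rank directly below the same alternative.
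We show that, when elections with four alternatives are allowed, the two symmetry axioms can be replaced by two of their consequences: two voters who disagree over two alternatives produce a tie, and so does the three-voter Condorcet cycle.
Moreover, the clone condition is needed only for at most three voters.
Neither the number four nor the number three can be lowered.
Again allowing four alternatives, we determine all anonymous, consistent, clone-invariant rules that satisfy a uniform continuity condition.
They minimize a total loss that depends only on first-place votes, and they include the medians of rational ultrametrics.
\end{abstract}

\section{Introduction}

Suppose that a new alternative enters an election and every voter ranks it directly below the same existing alternative.
The entrant is an inferior copy, and one may ask that it leave the choice set unchanged.
\citet{goto2026} calls this requirement \textit{$1$-Clone Invariance} (\CI).
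He proves that the Plurality rule is the only rule satisfying it together with \textit{Anonymity}, \textit{Neutrality}, and \textit{Consistency}.
His proof starts from the theorem of \citet{young1975} on scoring rules, and so it uses both symmetry axioms at all profiles.
How much of this symmetry is needed, and which rules appear when it is removed?

Our main result shows that two ties suffice.
\textit{Pair Tie} requires a tie between two alternatives when two voters rank them in opposite ways.
\textit{Triple Tie} requires a tie among three alternatives when three voters form a Condorcet cycle.
If elections with four alternatives are allowed, these two conditions, \textit{Consistency}, and \CI\ for electorates of at most three voters characterize the Plurality rule (Theorem~\ref{thm:main}).
Thus \textit{Anonymity} and \textit{Neutrality} become conclusions, and \textit{Consistency} is the only axiom that refers to more than three voters.
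If the entrant is permitted to join the winners, the only additional rule is the one that always chooses everything.
One more two-voter condition covers domains with at most three alternatives, so Goto's characterization follows in full.
The proof does not use Young's theorem.

We then ask what \textit{Triple Tie} excludes.
Suppose again that four alternatives are allowed.
Theorem~\ref{thm:loss} describes every rule satisfying \textit{Anonymity}, \textit{Consistency}, \CI, and a uniform version of the usual continuity axiom.
Such a rule assigns a rational loss $d(t,x)$ to a voter with favorite $t$ when $x$ is chosen, and it minimizes the total loss.
The admissible losses are those with the total bandwagon property of \citet{kandorirob1998}.
Some of these rules differ from the Plurality rule although they agree with majority voting on every pair.
Appendix~\ref{app:independence} shows that each axiom in our main characterization is needed, and that ordinary continuity is not enough for Theorem~\ref{thm:loss}.

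The closest earlier result is that of \citet{goto2026}, whose condition is a variant of the \textit{Independence of Clones} of \citet{tideman1987}.
It strengthens the characterizations of \citet{richelson1978} and \citet{ching1996}, which allow any dominated alternative to be deleted.
\citet{yeh2008} and \citet{sekiguchi2012} assume instead that only first places matter.
These five characterizations all impose \textit{Anonymity} and \textit{Neutrality}.
\citet{ozturk2020} obtains the Plurality rule using a part of composition-consistency and monotonicity, and \citet{endriss2024} treat partial orders.
The replacement of symmetry by tie conditions has precedents for other rules.
\citet{young1974} dispenses with anonymity for the Borda rule by means of a cancellation axiom.
\textit{Pair Tie} is analogous to the disjoint equality axiom for approval voting \citep{fishburn1978,brandlpeters2022}.
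We borrow the use of negative voter counts and of separating hyperplanes from \citet{young1974,young1975}.
The last step of the proof of Theorem~\ref{thm:loss}, which assembles pairwise comparisons into scores, follows a method of \citet{gilboa2003}.

\section{Model}

We use the model of \citet{goto2026}.
The sets $\cN$ of potential voters and $\cA$ of potential alternatives are infinite.
Fix $\bar m\in\{3,4,\ldots\}\cup\{\infty\}$.
An \textit{agenda} is a finite nonempty set $A\subset\cA$ with $|A|\le\bar m$, and $\cL(A)$ is the set of strict linear orders on $A$.
We write an order as a word, from best to worst.
A \textit{profile} $P$ on $A$ assigns an order in $\cL(A)$ to each member of a finite nonempty electorate $N\subset\cN$.
A \textit{rule} $F$ selects a nonempty set $F(P)\subseteq A$ at every profile on every agenda.

We write $P|_B$ for the restriction of $P$ to $B\subseteq A$, and $P+Q$ for the union of profiles with disjoint electorates.
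A single order also stands for a one-voter profile.
Let $n_x(P)$ be the number of voters who rank $x$ first.
The Plurality rule selects the maximizers of $n_x(P)$, and the Trivial rule always selects $A$.

Let $x\in A$ and $x'\notin A$, where $A\cup\{x'\}$ is an agenda.
Inserting $x'$ directly after $x$ in every order of $P$ gives a \textit{$1$-clone extension} of $P$.

\subsection{Axioms and loss rules}

\begin{itemize}
\item[] \textbf{\textit{Consistency}.} If $P$ and $Q$ have the same agenda and disjoint electorates, and $F(P)\cap F(Q)\ne\emptyset$, then $F(P+Q)=F(P)\cap F(Q)$.
\item[] \textbf{\textit{$1$-Clone Invariance} (\CI).} $F(\widetilde P)=F(P)$ for every $1$-clone extension $\widetilde P$ of a profile $P$.
\item[] \textbf{\textit{$1$-Clone Resistance} (\CR).} $F(\widetilde P)\cap A=F(P)$ for every $1$-clone extension $\widetilde P$ of a profile $P$ on $A$.
\end{itemize}
Both clone conditions are Goto's, and the first implies the second.
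We write \CIs\ and \CRs\ when they are required only for profiles with at most three voters.

\textit{Anonymity} says that renaming the voters does not change the choice set.
\textit{Neutrality} says that permuting the agenda permutes the choice set in the same way.
Together they imply the next three conditions, in which $a,b,c$ are any distinct alternatives and the voters are arbitrary.
\begin{itemize}
\item[] \textbf{\textit{Pair Tie}.} $F(ab+ba)=\{a,b\}$.
\item[] \textbf{\textit{Triple Tie}.} $F(abc+bca+cab)=\{a,b,c\}$.
\item[] \textbf{\textit{Swap Tie}.} $a\in F(abc+bac)$ if and only if $b\in F(abc+bac)$.
\end{itemize}

For an anonymous rule, we identify a profile with a nonzero vector in $\mZ_+^{\cL(A)}$.
The last axiom concerns such rules and is not used in Theorem~\ref{thm:main}.
\begin{itemize}
\item[] \textbf{\textit{Uniform Continuity}.} For every agenda $A$ there is a positive integer $k$ such that $F(kP+\rho)\subseteq F(P)$ for all profiles $P$ on $A$ and all $\rho\in\cL(A)$.
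\end{itemize}
Thus one voter added to $k$ copies of an electorate can only break ties.
Every scoring rule with rational scores has this property.
Ordinary continuity, in the form used by \citet{myerson1995}, requires $F(kP+Q)\subseteq F(P)$ for all $k$ above a threshold that may depend on $P$ and $Q$.

A \textit{loss function} is a map $d:\cA\times\cA\to\mQ$ with $d(t,t)=0$ and $d(t,x)>0$ for $t\ne x$.
It defines the rule
\begin{equation}\label{eq:loss}
F^d(P)=\argmin_{x\in A}\ \sum_{t\in A}n_t(P)\,d(t,x).
\end{equation}
We say that $d$ has the \textit{bandwagon property} if, for every agenda $A$ and every nonzero $n\in\mZ_+^A$, each minimizer $x\in A$ of $\sum_t n_t\,d(t,x)$ has $n_x>0$.
This is the total bandwagon property of \citet{kandorirob1998} for the symmetric games in which $x$ earns $-d(t,x)$ against $t$; see also \citet{honda2018}.

\subsection{Blocks and cycles}

Suppose that $A$ is partitioned into nonempty words, called \textit{blocks}, and that every order in $P$ is a concatenation of these blocks.
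Let $B$ be the set of their first letters.
Then $P$ arises from $P|_B$ by successive $1$-clone extensions, and we say that $P$ \textit{reduces} to $B$.
In this case \CI\ gives $F(P)=F(P|_B)$.
If $P$ has at most three voters, \CRs\ gives
\begin{equation}\label{eq:reduce}
F(P)\cap B=F(P|_B).
\end{equation}

A \textit{cycle} on $A$ is the set of rotations of an order.
We write it in parentheses, so that $(abc)=\{abc,bca,cab\}$.
For a cycle $C$, let $C_x$ be the rotation that begins with $x$.
For nonempty $S\subseteq A$, let $C_S$ denote any profile consisting of one voter with order $C_x$ for each $x\in S$.
Cutting $C$ in front of each member of $S$ shows that every profile made of the orders $C_x$, $x\in S$, reduces to $S$.

\section{Results}

Our main theorem is the following.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}[(i)]
\item Let $\bar m\ge4$. A rule satisfies \textit{Consistency}, \textit{Pair Tie}, \textit{Triple Tie}, and \CRs\ if and only if it is the Plurality rule or the Trivial rule.
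\item For every $\bar m\ge3$, the same equivalence holds if \textit{Swap Tie} is added to these four axioms.
\item For every $\bar m\ge3$, the same equivalence holds if \textit{Triple Tie} is replaced by \textit{Neutrality}.
\end{enumerate}
In each part, replacing \CRs\ by \CIs\ leaves only the Plurality rule.
\end{theorem}

Each of parts (ii) and (iii) contains \citet[Theorem~1]{goto2026}.
The second theorem assumes neither \textit{Neutrality} nor any tie condition.

\begin{theorem}\label{thm:loss}
Let $\bar m\ge4$. A rule satisfies \textit{Anonymity}, \textit{Consistency}, \textit{Uniform Continuity}, and \CI\ if and only if it equals $F^d$ for a loss function $d$ with the bandwagon property.
The loss function is unique up to a positive factor.
\end{theorem}

In particular, these four axioms imply that only first places matter and that any alternative without a first place can be deleted.

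Two families illustrate Theorem~\ref{thm:loss}.
If $d(t,x)=w_t$ for all $x\ne t$, then $F^d$ maximizes $w_xn_x$.
This is the weighted rule that Goto uses to show that \textit{Neutrality} cannot simply be omitted.
Next, let $d$ be a rational ultrametric, so that $d$ is symmetric and $d(t,y)\le\max\{d(t,x),d(x,y)\}$.
If $n_x=0$, let $y$ be closest to $x$ among the alternatives with a first place.
Then $d(t,y)\le d(t,x)$ whenever $n_t>0$, strictly for $t=y$.
Hence $d$ has the bandwagon property.
For example, fix distinct $a,b$ and let
\begin{equation}\label{eq:party}
d(a,b)=d(b,a)=1,\qquad d(t,x)=3\ \text{ for all other pairs }t\ne x.
\end{equation}
The rule $F^d$ is majority voting on every pair.
At first-place counts $(3,2,4)$ for $(a,b,c)$, the losses are $(14,15,15)$, so it chooses $a$ while the Plurality rule chooses $c$.

\subsection{The characterization of the Plurality rule}

The proof of Theorem~\ref{thm:main} first determines the rule on each cycle.
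It then shows that different cycles can differ only in how much their voters count, and that four alternatives force them to count equally.
In Lemmas~\ref{lem:anon}--\ref{lem:four}, $F$ satisfies \textit{Consistency}, \textit{Pair Tie}, \textit{Triple Tie}, and \CRs, and agendas have at least two members.

\begin{lemma}\label{lem:anon}
If $F(C_S)$ meets $S$, then it contains $S$. In particular, $F(C_A)=A$. Moreover, $F$ is anonymous.
\end{lemma}

\begin{proof}
If $|S|\le3$, then \eqref{eq:reduce} and the two tie conditions give $S\subseteq F(C_S)$, whoever the voters are.
Let $|S|\ge4$ and $P=C_S$, and take $a\in F(P)\cap S$ and $b\in S\setminus\{a\}$.
Let $Q$ be a union of $|S|-3$ profiles $C_{\{a,b\}}$ on new voters.
Then $a\in F(Q)$, so $F(P+Q)=F(P)\cap F(Q)$.
The profile $P+Q$ also splits into profiles $C_{\{a,b,x\}}$, one for each $x\in S\setminus\{a,b\}$.
Each of them chooses $b$.
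Hence $b\in F(P+Q)\subseteq F(P)$.

For anonymity, let $P$ be any profile, and let $P'$ arise from $P$ by replacing a voter $i$ with a new voter $j$ who has the same order $\rho$.
Let $R$ assign the other rotations of $\rho$ to further new voters.
Adding $j$ and $R$ to $P$ gives the same profile as adding $i$ and $R$ to $P'$.
Both added profiles choose $A$, so $F(P)=F(P')$.
Every renaming of voters is a sequence of such replacements.
\end{proof}

\begin{lemma}\label{lem:cycle}
Either $F$ is the Trivial rule, or $F(C_S)=S$ for every agenda $A$, every cycle $C$ on $A$, and every nonempty $S\subseteq A$.
\end{lemma}

\begin{proof}
Call a pair $\{a,b\}$ \textit{null} if $F(ab)=\{a,b\}$.
By \textit{Pair Tie} and \textit{Consistency}, this is equivalent to $F(ba)=\{a,b\}$.
An order $\rho$ with top $a$ reduces to $\{a,b\}$ for each $b\ne a$.
Thus $F(\rho)$ consists of $a$ and those $b$ for which $\{a,b\}$ is null.

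Suppose that $\{a,b\}$ is null, and let $c$ be a third alternative.
Then $a\in F(bca)\cap F(abc+cab)$.
By \textit{Consistency} and \textit{Triple Tie}, $F(bca)=\{a,b,c\}$, so $\{b,c\}$ is null.
Repeating the argument shows that every pair is null.
Every one-voter profile then chooses its whole agenda, and $F$ is Trivial by \textit{Consistency}.

If no pair is null, then $F(C_y)=\{y\}$ for all $C$ and $y$.
Any $y\in F(C_S)\setminus S$ would give $F(C_{S\cup\{y\}})=\{y\}$, contrary to Lemma~\ref{lem:anon}.
Hence $F(C_S)\subseteq S$, and Lemma~\ref{lem:anon} gives equality.
\end{proof}

For the next two lemmas, suppose that $F$ is not Trivial.
Let $E$ contain every order on $A$ once.
It is a sum of profiles $C_A$, so $F(E)=A$.
We can therefore extend $F$ to all $v\in\mZ^{\cL(A)}$ by setting $F(v)=F(v+jE)$ for large $j$.
The extension is well defined and satisfies \textit{Consistency}.
Adding a vector whose choice set is $A$ never changes a choice set.
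Since $-C_a+C_A=C_{A\setminus\{a\}}$, we obtain
\begin{equation}\label{eq:negative}
F(0)=A,\qquad F(-C_a)=A\setminus\{a\}.
\end{equation}

\begin{lemma}\label{lem:order}
On the cycles of each agenda $A$ there is a complete and transitive relation $\succsim$ such that, for all distinct $a,b\in A$,
\begin{align}
C\sim D&\iff F(C_a-D_a)=A,\label{eq:equiv}\\
C\succsim D&\iff a\in F(C_a+D_b).\label{eq:compare}
\end{align}
\end{lemma}

\begin{proof}
Fix $C$ and $D$, and put $v_x=C_x-D_x$.
If $F(v_a)$ contains an alternative other than $a$, then \textit{Consistency} for $v_a$ and $-C_a$ gives
\[
A\setminus\{a\}=F(-D_a)=F(v_a)\cap(A\setminus\{a\}).
\]
Thus $F(v_a)$ is $\{a\}$, $A$, or $A\setminus\{a\}$, and the same is true of $F(-v_a)$.
Since $F(0)=A$, these two choice sets are either disjoint or both equal to $A$.
The pair $(F(v_a),F(-v_a))$ is therefore one of
\begin{equation}\label{eq:cases}
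(\{a\},A\setminus\{a\}),\qquad (A,A),\qquad (A\setminus\{a\},\{a\}).
\end{equation}

We claim that the case does not depend on $a$.
Let $S=\{x\in A\mid F(v_x)=\{x\}\}$, and suppose that $\emptyset\ne S\ne A$.
By \eqref{eq:cases} and \textit{Consistency},
\[
F\Bigl(-\sum_{x\in S}v_x\Bigr)=A\setminus S,
\qquad
F\Bigl(\sum_{x\notin S}v_x\Bigr)\supseteq S.
\]
Adding $C_A$ to the first vector and $D_A$ to the second makes them equal.
Their choice sets must therefore coincide, a contradiction.
So the first case in \eqref{eq:cases} holds for every $a$ or for none.
Exchanging $C$ and $D$ gives the same conclusion for the third case, and the claim follows.

Define $C\succsim D$ by $a\in F(C_a-D_a)$.
By the claim, the choice of $a$ is immaterial.
Completeness and \eqref{eq:equiv} follow from \eqref{eq:cases}, and transitivity follows from \textit{Consistency}.
Finally, $C_a+D_b=v_a+D_{\{a,b\}}$, and $F(v_a)$ meets $\{a,b\}$.
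Lemma~\ref{lem:cycle} gives $F(C_a+D_b)=F(v_a)\cap\{a,b\}$, which proves \eqref{eq:compare}.
\end{proof}

Let $s(xyz)$ be $1$, $0$, or $-1$ according as $(xyz)\succ(xzy)$, $(xyz)\sim(xzy)$, or $(xyz)\prec(xzy)$.
This sign is unchanged by rotating $x,y,z$ and is reversed by exchanging two of them.
If $X$ is a word with first letter $x$, the two-voter profile $Xyz+zyX$ reduces to $\{x,y,z\}$.
Applying \eqref{eq:reduce} and \eqref{eq:compare} to its two tops shows that
\begin{equation}\label{eq:lift}
\text{the comparison of $(Xyz)$ with $(Xzy)$ has sign $s(xyz)$.}
\end{equation}

\begin{lemma}\label{lem:four}
If $\bar m\ge4$, then $s(xyz)=0$ for all distinct $x,y,z$.
\end{lemma}

\begin{proof}
Call a list of signs \textit{balanced} if it is identically zero or contains both $1$ and $-1$.
By transitivity, the signs of the comparisons along a closed chain of cycles are balanced.
Label any four alternatives $1,2,3,4$, and consider the closed chains
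\begin{gather}
(1234)\xrightarrow{s(341)}(1243)\xrightarrow{s(312)}(1324)\xrightarrow{s(324)}(1234),\label{eq:triangle}\\
(1243)\xrightarrow{s(123)}(1324)\xrightarrow{s(124)}(1342)\xrightarrow{s(134)}(1423)\xrightarrow{s(234)}(1243).\label{eq:square}
\end{gather}
The signs follow from \eqref{eq:lift}, with $X=12,24,41$ in \eqref{eq:triangle} and $X=24,13,42,31$ in \eqref{eq:square}.
Put
\[
f_1=s(432),\qquad f_2=s(413),\qquad f_3=s(421),\qquad f_4=s(123).
\]
Since the labelling is arbitrary, \eqref{eq:triangle} shows that $(s(zwx),s(zxy),s(zyw))$ is balanced for all distinct $w,x,y,z$.
Taking $z=1,2,3,4$ in turn shows that any three of $f_1,\ldots,f_4$ are balanced.

Suppose that $f_4\ne0$.
Then some $f_i$ is positive and some $f_j$ is negative.
Omitting $f_j$ shows that a second one is negative, and omitting $f_i$ shows that a second one is positive.
Rotating the labels $1,2,3$ fixes $f_4$ and rotates $f_1,f_2,f_3$, so we may assume that $f_2=f_4=-f_1=-f_3$.
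The signs in \eqref{eq:square} are $f_4,-f_3,f_2,-f_1$.
They are equal and nonzero, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The Plurality rule and the Trivial rule satisfy all the axioms in (i)--(iii), and only the former satisfies \CIs.
It remains to prove that there are no other rules.

\textit{Parts (i) and (ii).}
Suppose that $F$ is not Trivial.
In (i), Lemma~\ref{lem:four} gives $s\equiv0$.
In (ii), \textit{Swap Tie} and \eqref{eq:compare} say that $(abc)\succsim(acb)$ if and only if $(acb)\succsim(abc)$, so again $s\equiv0$.
Any two cycles on an agenda are connected by exchanges of neighboring letters, so \eqref{eq:lift} makes them equivalent.
By \eqref{eq:equiv}, a voter's order can then be replaced by any order with the same top without changing the choice set.

Given $P$, fix a cycle $C$ and let $S_j=\{x\mid n_x(P)\ge j\}$ for $1\le j\le M=\max_xn_x(P)$.
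Lemma~\ref{lem:cycle} and \textit{Consistency} give
\[
F(P)=F(C_{S_1}+\cdots+C_{S_M})=S_1\cap\cdots\cap S_M=S_M.
\]
This is the set of Plurality winners.

\textit{Part (iii).}
It suffices to derive \textit{Triple Tie}.
Indeed, Lemma~\ref{lem:anon} then gives \textit{Anonymity}, hence \textit{Swap Tie}, and (ii) applies.
Let $A=\{a,b,c\}$ and $C=(abc)$.
Write $W(i,j,k)$ for the choice set when voters $i,j,k$ report $C_a,C_b,C_c$, respectively.
By \textit{Pair Tie} and \eqref{eq:reduce}, every profile $C_{\{x,y\}}$ chooses both $x$ and $y$.

Let $i,j,i',j',k$ be distinct, and suppose that $W(i,j,k)$ and $W(i',j',k)$ both meet $\{a,b\}$.
The profile of all five voters is the union of either triple with a profile $C_{\{a,b\}}$.
\textit{Consistency} therefore gives
\begin{equation}\label{eq:five}
W(i,j,k)\cap\{a,b\}=W(i',j',k)\cap\{a,b\}.
\end{equation}
By Ramsey's theorem, every infinite set of voters contains seven, named $1,\ldots,7$, such that $W(i,j,k)$ is the same set $W$ for all $i<j<k$.
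Let $\sigma$ be the permutation $a\mapsto b\mapsto c\mapsto a$.
\textit{Neutrality} gives $W(k,i,j)=\sigma W(i,j,k)$, so
\[
W(1,2,4)=W,\qquad W(5,3,4)=\sigma W,\qquad W(6,7,4)=\sigma^2W.
\]
If $W$ has one or two members, then one of these sets meets $\{a,b\}$ in $\{a\}$ and another meets it in $\{b\}$.
This contradicts \eqref{eq:five}, so $W=A$.

Next suppose that $W(i',j,k)=A$, and let $i$ and $\ell$ be two further voters.
For $x\in\{b,c\}$, let $i,i',j,k,\ell$ report $C_a,C_a,C_b,C_c,C_x$.
Splitting them into $\{i',j,k\}$ and $\{i,\ell\}$ shows that $a$ and $x$ are chosen.
Splitting them into $\{i,j,k\}$ and $\{i',\ell\}$ then shows that $W(i,j,k)$ contains both $a$ and $x$ if it contains either.
Hence $W(i,j,k)=A$.
The same argument replaces the second or the third voter.
Given any three voters, choose the seven voters above to be different from them and make three replacements.
This proves \textit{Triple Tie}.
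\end{proof}

\subsection{The classification without Neutrality}

In Lemmas~\ref{lem:sep}--\ref{lem:glue}, $\bar m\ge4$ and $F$ satisfies the four axioms of Theorem~\ref{thm:loss}.
The letter $k$ denotes the constant in \textit{Uniform Continuity} for the agenda at hand.
A single order reduces to its top, so it chooses its top alone.

For distinct $a,b\in A$, a \textit{separator} for $(a,b)$ is a nonzero linear function $h$ on $\mR^{\cL(A)}$ such that $h(P)\ge0$ whenever $a\in F(P)$, and $h(P)\le0$ whenever $b\in F(P)$.
Its negative is a separator for $(b,a)$.

\begin{lemma}\label{lem:sep}
Separators exist. Every separator $h$ for $(a,b)$ satisfies $h(P)>0$ if $F(P)=\{a\}$, and $h(P)<0$ if $F(P)=\{b\}$. For any choice of separators $h_{ab}$,
\begin{equation}\label{eq:sep}
a\in F(P)\iff h_{ab}(P)\ge0\ \text{ for all }b\in A\setminus\{a\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $K_x$ consist of all nonempty finite combinations, with positive real coefficients, of profiles whose choice set is $\{x\}$.
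A common point of $K_a$ and $K_b$ would give a positive solution of a homogeneous linear system with integer coefficients.
There would then be a positive integer solution, and \textit{Consistency} would give $\{a\}=\{b\}$.
So these nonempty convex cones are disjoint, and some nonzero linear $h$ is nonnegative on $K_a$ and nonpositive on $K_b$.
If $a\in F(P)$ and $\rho$ has top $a$, then $jP+\rho\in K_a$ for every $j\ge1$, so $h(P)\ge0$.
The argument for $b$ is the same, and $h$ is a separator.

Let $h$ be any separator, and suppose that $F(P)=\{a\}$ and $h(P)=0$.
Then $h(\rho)=h(kP+\rho)\ge0$ for every order $\rho$.
An order $\rho'$ with top $b$ therefore has $h(\rho')=0$, and $h(\rho)=h(k\rho'+\rho)\le0$ for every $\rho$.
Thus $h=0$, a contradiction.
The case $F(P)=\{b\}$ is symmetric.

Finally, suppose that the right side of \eqref{eq:sep} holds, and let $\rho$ have top $a$.
Then $h_{ab}(kP+\rho)>0$ for all $b\ne a$, so $\{a\}=F(kP+\rho)\subseteq F(P)$.
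The other direction is immediate.
\end{proof}

On the agenda $\{a,b\}$, a separator has $h(ab)=\alpha>0$ and $h(ba)=-\beta<0$.
If $\alpha/\beta$ were irrational, some profile would satisfy $0<h(P)<\beta/k$.
Then $F(P)=\{a\}$ and $F(kP+ba)=\{b\}$, which is impossible.
Hence we can fix positive integers $u_{ab},u_{ba}$ such that $u_{ab}$ voters with order $ab$ and $u_{ba}$ voters with order $ba$ produce a tie.

\begin{lemma}\label{lem:triple}
Let $h_1,h_2,h_3$ be separators for $(a,b)$, $(b,c)$, $(c,a)$ on the agenda $\{a,b,c\}$. Then $\lambda_1h_1+\lambda_2h_2+\lambda_3h_3=0$ for some positive $\lambda_1,\lambda_2,\lambda_3$. Each of these separators is unique up to a positive factor.
\end{lemma}

\begin{proof}
No profile makes all three $h_j$ positive, or all three negative, since nothing could then be chosen.
By homogeneity and density, no vector in $\mR_+^{\cL(A)}$ does so either.
The minimax theorem gives probability vectors $\lambda$ and $\mu$ with
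\begin{equation}\label{eq:minimax}
\sum_j\lambda_jh_j(\rho)\le0\le\sum_j\mu_jh_j(\rho)\qquad\text{for every order }\rho.
\end{equation}
Let $C$ be either of the two cycles, and put
\[
\tau_1=u_{ab}C_a+u_{ba}C_b,\qquad \tau_2=u_{bc}C_b+u_{cb}C_c,\qquad \tau_3=u_{ca}C_c+u_{ac}C_a.
\]
These vectors form a basis of the span of $C_a,C_b,C_c$, since their determinant is $u_{ab}u_{bc}u_{ca}+u_{ba}u_{cb}u_{ac}>0$.
By reduction, their choice sets are $\{a,b\}$, $\{b,c\}$, and $\{c,a\}$.
Thus $F(\tau_1+\tau_3)=\{a\}$, $F(\tau_1+\tau_2)=\{b\}$, and $F(\tau_2+\tau_3)=\{c\}$.
With indices modulo $3$, Lemma~\ref{lem:sep} yields
\begin{equation}\label{eq:signs}
h_j(\tau_j)=0,\qquad p_j:=h_{j+1}(\tau_j)>0,\qquad q_j:=-h_{j-1}(\tau_j)>0.
\end{equation}
Applying \eqref{eq:minimax} to $\tau_j$ gives
\[
\lambda_{j+1}p_j\le\lambda_{j-1}q_j,\qquad \mu_{j+1}p_j\ge\mu_{j-1}q_j.
\]
If one coordinate of $\lambda$ or $\mu$ vanished, all coordinates of that vector would vanish.
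So both vectors are positive.
Multiplying the inequalities gives $p_1p_2p_3\le q_1q_2q_3\le p_1p_2p_3$, and therefore all of them are equalities.
Thus $\sum_j\lambda_jh_j$ vanishes at each $\tau_j$, and hence at every rotation of $C$.
Since $\lambda$ does not depend on $C$, the sum is zero.

Now hold $h_2$ and $h_3$ fixed.
Every separator for $(a,b)$ lies in their span and vanishes at $\tau_1$, while $h_2(\tau_1)\ne0$.
This determines it up to a factor, which is positive by Lemma~\ref{lem:sep}.
The other pairs are symmetric.
\end{proof}

For $\varphi:\cA\to\mR$ and $n\in\mR^A$, write $\varphi(n)=\sum_{t\in A}n_t\varphi(t)$.
Let $n(P)$ be the vector of first-place counts.

\begin{lemma}\label{lem:tops}
For all distinct $a,b$ there is $\varphi_{ab}:\cA\to\mR$, with $\varphi_{ab}(a)=1$, such that every separator for $(a,b)$ on every agenda is a positive multiple of $P\mapsto\varphi_{ab}(n(P))$.
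\end{lemma}

\begin{proof}
We repeatedly use the following consequence of \CI.
Let $H$ be a separator for $(a,b)$ on $A$, and cut $A$ into blocks whose set $B$ of first letters contains $a$ and $b$.
Evaluating $H$ on concatenations of these blocks gives a separator on $B$.
It is nonzero because $H$ is positive on orders with top $a$.

For $c\notin\{a,b\}$, let $r(c)=h(abc)/h(acb)>0$, where $h$ is a separator for $(a,b)$ on $\{a,b,c\}$.
This is well defined by Lemma~\ref{lem:triple}.
Let $H$ be a separator for $(a,b)$ on a four-element agenda $\{a,b,c,e\}$.
Using $ce$, $ac$, and $be$ in turn as the block with two letters gives
\[
\frac{H(abce)}{H(aceb)}=r(c),\qquad
\frac{H(acbe)}{H(aceb)}=r(e),\qquad
\frac{H(abec)}{H(acbe)}=r(c).
\]
Hence $H(abec)/H(abce)=r(e)$.
Exchanging $c$ and $e$ shows that $r(c)r(e)=1$.
Applying this identity to the three pairs among three alternatives outside $\{a,b\}$ gives $r\equiv1$.

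On $\{a,b,c\}$, a separator for $(a,b)$ therefore takes the same value at the two orders with top $a$.
Since its negative separates $(b,a)$, the same holds for top $b$.
It also holds for top $c$, because the separator is a linear combination of those for $(b,c)$ and $(c,a)$.
Normalize its value at top $a$ to $1$.
Its value at top $b$ is then $-u_{ab}/u_{ba}$ by \eqref{eq:signs}, whatever $c$ is.
Define $\varphi_{ab}(a)$, $\varphi_{ab}(b)$, and $\varphi_{ab}(c)$ to be its three values.
The lemma now holds on agendas of size two and three.

Let $H$ be a separator for $(a,b)$ on any agenda.
For words $U,V,X$, the blocks $aU$, $bV$, $X$ give
\[
H(aUXbV)=H(aUbVX),
\]
and this identity is trivial if $X$ is empty.
Taking $U$ empty shows that every order with top $a$ has the same value as an order beginning with $ab$.
Moreover, for a single letter $y$,
\[
H(abVyX)=H(ayXbV)=H(aybVX)=H(abVXy).
\]
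Moving letters to the end one at a time produces every order beginning with $ab$.
So $H$ is constant on the orders with top $a$.
Any other order is $C_t$ for some cycle $C$ and some $t\ne a$.
Cutting $C$ in front of the members of $\{a,b,t\}$ gives $H(C_t)=\varphi_{ab}(t)H(C_a)$, as required.
\end{proof}

It follows that $\varphi_{ba}=\varphi_{ab}/\varphi_{ab}(b)$ is a negative multiple of $\varphi_{ab}$.
For nonzero $n\in\mQ_+^A$, define
\begin{equation}\label{eq:counts}
F_A(n)=\{a\in A\mid\varphi_{ab}(n)\ge0\text{ for all }b\in A\setminus\{a\}\}.
\end{equation}
By \eqref{eq:sep}, $F(P)=F_A(n(P))$, and so $F_A(n)$ is never empty.
If $n_y=0$, then a positive multiple of $n$ is the count vector of a $1$-clone extension with entrant $y$.
Hence \CI\ gives
\begin{equation}\label{eq:support}
n_y=0\ \Longrightarrow\ y\notin F_A(n).
\end{equation}

\begin{lemma}\label{lem:glue}
The functions $\varphi_{ab}$ have rational values. For distinct $a,b,c$, there are positive rationals $\alpha,\beta$ with $\varphi_{ac}=\alpha\varphi_{ab}+\beta\varphi_{bc}$ on all of $\cA$. For distinct $a,b,c,t$, the functions $\varphi_{ab},\varphi_{ac},\varphi_{at}$ are linearly independent.
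\end{lemma}

\begin{proof}
On $\{a,b,c\}$, use the notation of Lemma~\ref{lem:triple} with $(h_1,h_2,h_3)=(\varphi_{ab},\varphi_{bc},\varphi_{ca})$, and regard each $\tau_j$ as a count vector.

Suppose that $\varphi_{ab}(c)$ is irrational.
There is an integer vector $w$ on $\{a,b,c\}$ with $w_c>0$ and $0<\varphi_{ab}(w)<|\varphi_{ab}(b)|/k$.
By \eqref{eq:signs}, for large $j$ the vector $n=w+j\tau_1$ is positive and satisfies $\varphi_{ab}(n)=\varphi_{ab}(w)$ and $\varphi_{ac}(n)>0$.
So its choice set is $\{a\}$.
Adding one voter with top $b$ to $kn$ makes $\varphi_{ab}$ negative, contrary to \textit{Uniform Continuity}.
This proves rationality.

By \eqref{eq:signs}, $\varphi_{ab}$ and $\varphi_{bc}$ are linearly independent on $\{a,b,c\}$.
The positive coefficients in Lemma~\ref{lem:triple} can therefore be taken rational, and
\[
\psi=\lambda_1\varphi_{ab}+\lambda_2\varphi_{bc}+\lambda_3\varphi_{ca}
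\]
vanishes at $a$, $b$, and $c$.
Put
\[
z=z^{abc}=(q_3/p_1)\tau_1+(p_3/q_2)\tau_2+\tau_3.
\]
This rational vector is positive on $\{a,b,c\}$.
By \eqref{eq:signs}, $\varphi_{ab}(z)=\varphi_{bc}(z)=0$, and hence $\varphi_{ca}(z)=0$.

Let $t$ be a fourth alternative, let $A=\{a,b,c,t\}$, and set $z_t=0$.
By \eqref{eq:counts} and \eqref{eq:support}, $\varphi_{tx}(z)<0$ for some $x\in\{a,b,c\}$.
Suppose that $\psi(t)\ne0$.
By the independence just noted, there is $w\in\mQ^A$ with $w_t=1$ and
\[
\lambda_1\varphi_{ab}(w)=\lambda_2\varphi_{bc}(w)=\psi(t)/3.
\]
Since $\psi(w)=\psi(t)$, also $\lambda_3\varphi_{ca}(w)=\psi(t)/3$.
For small rational $\varepsilon>0$, the vector $n=z+\varepsilon w$ is positive and $\varphi_{tx}(n)<0$, so $t\notin F_A(n)$.
The numbers $\varphi_{ab}(n),\varphi_{bc}(n),\varphi_{ca}(n)$ have the same strict sign, so $a,b,c\notin F_A(n)$.
This contradiction shows that $\psi=0$ on $\cA$, which is the second assertion.

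Finally, $\varphi_{xt}(z)>0$.
If $x\ne a$, then $\varphi_{at}$ is a positive combination of $\varphi_{ax}$ and $\varphi_{xt}$.
In either case $\varphi_{at}(z)>0$, whereas $\varphi_{ab}(z)=\varphi_{ac}(z)=0$.
Thus $\varphi_{at}$ has coefficient zero in any linear relation among $\varphi_{ab},\varphi_{ac},\varphi_{at}$.
The vectors $z^{abt}$ and $z^{act}$ give the same conclusion for the other two coefficients.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Let $d$ have the bandwagon property.
The rule $F^d$ is anonymous, and it is consistent because total losses are additive.
On each agenda, we may scale $d$ to have integer values.
Any integer $k$ exceeding all these values then verifies \textit{Uniform Continuity}.
A $1$-clone extension preserves the losses of the original alternatives, and the entrant is not chosen because it has no first place.
So \CI\ holds.

Conversely, let $F$ satisfy the axioms.
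Fix distinct $a,b\in\cA$, and set $L_a=0$ and $L_b=\varphi_{ab}$.
For every other $x$, write $\varphi_{ax}=\alpha\varphi_{ab}+\beta\varphi_{bx}$ as in Lemma~\ref{lem:glue}, and set $L_x=\varphi_{ax}/\alpha$.
We claim that $L_y-L_x$ is a positive multiple of $\varphi_{xy}$ for all distinct $x,y$.
This holds by construction if $x$ or $y$ belongs to $\{a,b\}$.
Otherwise, Lemma~\ref{lem:glue} for $(a,x,y)$ and for $(b,x,y)$ gives
\[
\varphi_{xy}=\gamma L_y-\delta L_x=\gamma'(L_y-L_b)-\delta'(L_x-L_b)
\]
with positive coefficients.
The functions $L_b,L_x,L_y$ are linearly independent by the same lemma.
Hence $\gamma=\gamma'=\delta'=\delta$, which proves the claim.

Define $d(t,x)=L_x(t)-L_t(t)$.
These numbers are rational, and for $t\ne x$ the number $d(t,x)$ is a positive multiple of $\varphi_{tx}(t)=1$.
So $d$ is a loss function.
By \eqref{eq:counts}, $F$ selects the minimizers of $L_x(n(P))$, so $F=F^d$.
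The bandwagon property is \eqref{eq:support}.

Suppose that also $F=F^{d'}$.
The function $d'(\cdot,y)-d'(\cdot,x)$ defines a separator for $(x,y)$ on every agenda containing $x$ and $y$.
By Lemma~\ref{lem:tops}, it equals $d'(x,y)\varphi_{xy}$.
It is therefore $\kappa_{xy}(L_y-L_x)$, where $\kappa_{xy}=d'(x,y)/d(x,y)$, and this identity also shows that $\kappa_{xy}=\kappa_{yx}$.
Sum it over the pairs $(x,y)$, $(y,z)$, $(z,x)$ of a triple.
Since $L_y-L_x$ and $L_z-L_y$ are linearly independent, $\kappa_{xy}=\kappa_{yz}=\kappa_{zx}$.
Thus $\kappa$ is constant and $d'=\kappa d$.
\end{proof}

\appendix
\section{Independence of the Axioms}\label{app:independence}

The first four examples show that no axiom can be omitted from Theorem~\ref{thm:main}(i).
The others concern the numerical bounds and the form of continuity.
Any rule that maximizes additive scores lexicographically satisfies \textit{Consistency}.

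\begin{itemize}
\item[] \textbf{Without \textit{Consistency}.}
Choose every alternative that has a first place.
This rule satisfies the tie conditions and \CI, and it is neither the Plurality rule nor the Trivial rule.

\item[] \textbf{Without \CRs.}
The Borda rule satisfies \textit{Consistency} and the tie conditions.

\item[] \textbf{Without \textit{Pair Tie}.}
Fix $a\in\cA$.
Among the Plurality winners, maximize a second score equal to $3n_a-|N|$ for $a$ and to $0$ for every other alternative.
This rule satisfies \textit{Consistency}, \CI, and \textit{Triple Tie}, but it chooses $\{a\}$ at $ab+ba$.

\item[] \textbf{Without \textit{Triple Tie}.}
The rule $F^d$ given by \eqref{eq:party} satisfies \textit{Consistency}, \CI, and \textit{Pair Tie}.
At $abc+bca+cab$, the losses are $(4,4,6)$, so $c$ is not chosen.

\item[] \textbf{With the clone condition for only two voters.}
Let $\bar m\ge4$.
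Use the Plurality rule on agendas with at most three members, and the rule $F^d$ given by \eqref{eq:party} on larger agendas.
\textit{Consistency} and the tie conditions hold.
With at most two voters, both rules choose exactly the voters' tops, so \CI\ holds for such electorates.
Hence three voters cannot be replaced by two in Theorem~\ref{thm:main}(i).

\item[] \textbf{With only three alternatives.}
Let $\bar m=3$, and use the Plurality rule on pairs.
On each triple, select one of the two cycles, and use the Plurality rule with the voters from that cycle counted twice.
A $1$-clone extension to three alternatives contains orders from only one cycle, so \CI\ holds.
So do \textit{Anonymity}, \textit{Consistency}, \textit{Uniform Continuity}, \textit{Pair Tie}, and \textit{Triple Tie}.
However, $abc+bca$ has two winners and $abc+bac$ has one, although their first places agree.
Thus Theorem~\ref{thm:main}(i) and Theorem~\ref{thm:loss} both need $\bar m\ge4$.

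\item[] \textbf{With ordinary continuity.}
Fix distinct $a,b,c\in\cA$, and put $n_x=0$ for $x$ outside the agenda.
Give each of $b$ and $c$ the first score $(n_b+n_c)/\sqrt2$, and give every other $x$ the first score $n_x$.
If $b$ and $c$ are both on the agenda, the second score of each is the number of voters with top in $\{a,b,c\}$ who prefer it to the other.
All remaining second scores are zero.
Maximize the two scores lexicographically.
This rule is anonymous and consistent.

The largest first score is positive.
By irrationality, its maximizers either lie outside $\{b,c\}$, and are then all chosen, or form the set $\{b,c\}\cap A$, on which the first score is always constant.
In both cases $F(kP+Q)\subseteq F(P)$ for all large $k$.

If $c$ maximizes the first score and $n_c=0$, then $n_b>n_a$, so $b$ defeats $c$ on the second score.
The same holds with $b$ and $c$ exchanged.
Hence an entrant is never chosen.
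Entry preserves the first scores of the original alternatives.
It changes a second score only if the entrant is $b$ or $c$, and then the other of the two remains the sole winner if it maximizes the first score.
So \CI\ holds.

Nevertheless, $abc+bca+cab$ chooses $\{b\}$ and $acb+bca+cab$ chooses $\{c\}$.
With ordinary continuity, the conclusion of Theorem~\ref{thm:loss} therefore fails even if real losses are allowed.
\end{itemize}

\end{document}
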